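# Exactly Safe Exploitation from Sampled Values in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent exploitation is *adaptation safe* if it never leaves the player more exploitable than the blueprint. Existing guarantees rest on exact counterfactual values, and it was left open whether the property survives when these values are estimated. We answer this question for Monte Carlo estimates in two-player zero-sum games with a full-support blueprint. The method knows the game tree, sees chance and bounded payoffs only through independent samples, and is judged by its strategy averaged over its private randomness.

Suppose it may draw more than $n_i$ samples with probability at most $\exp(-2^{i+3})$, for $i=0,1,\dots$. Unless the tree splits into one-player problems, a method that is always safe and improves every non-equilibrium blueprint exists if and only if $\sum_i\sqrt{2^i/n_i}<\infty$. This excludes every deadline and every exponential tail, but permits the usual Monte Carlo cost on average. The same series, plus a logarithmic term, gives the smallest safety margin that can be exploited in the worst case, up to a universal constant. Our method, Sampled OX-Search, has zero safety violation and approaches the best safe response whenever the blueprint leaves a positive margin. Finally, in matrix games where the player has no more actions than the opponent, no solver with a deadline dominates another, whereas random running times give a solver whose exploitability never increases.

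## 1. Introduction

Real-time search is central to the strongest poker programs (Moravčík et al., 2017; Brown & Sandholm, 2018), and it can also be aimed at a particular opponent (Liu et al., 2022; Milec et al., 2024). A player who does this may be relying on a wrong model. Ge et al. (2024) proposed a natural standard for that risk, **adaptation safety**: search should not make the player more exploitable than the blueprint it started from. Their OX-Search meets the standard by constraining the opponent's counterfactual best response values (CBVs).

The standard is meant for games that are too large to solve exactly, yet the constraints require exact CBVs. Ge et al. ask whether adaptation safety can be kept with estimated CBVs, and which guarantees are then available. With one player the answer is easy, since a small step along a sampled gradient improves the policy in expectation. With two players, exploitability is a maximum over the opponent's replies, and sampling errors no longer cancel. Confidence intervals leave a positive probability of a harmful change. Nor is there a known safer strategy to mix in, because the blueprint may already be optimal.

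We show that the answer is decided by the tail of the running time. A method must be allowed to think for arbitrarily long, although it needs to do so only rarely. In those rare runs our method simulates a mistake that it could have made and leans in the opposite direction. The opponent faces only the average strategy, in which the mistakes cancel exactly.

Our contributions are as follows.

- **A characterization of safe sampled search.** For every game tree and every running-time budget, we decide whether a safe method can improve all non-equilibrium full-support blueprints (Theorem 4.4).
- **An exactly safe method with matching lower bounds.** Sampled OX-Search also accepts predictions of the opponent's future actions. In the worst case, the margin it needs is optimal up to a universal constant for every budget (Theorems 4.5–4.7).
- **Monotone game solving.** In matrix games with no more rows than columns, any change to a solver with a deadline makes it worse in some game. Random running times remove this obstruction (Theorems 5.1 and 5.3).
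- **The limit of safety guarantees.** No sampled method can promise to reduce exploitability by a fixed factor, so Nash safety is unattainable. For small exploitability, the best guaranteed improvement is cubic in it, up to logarithms (Theorem 5.4).

## 2. Related Works

### 2.1. Real-time Search and Opponent Exploitation

Safe subgame solving compares a refined strategy with the blueprint through CBVs (Burch et al., 2014; Moravčík et al., 2016). Brown & Sandholm (2017) allow estimated values, at a loss of twice the estimation error. Monte Carlo solvers have errors that vanish as the number of samples grows (Lanctot et al., 2009; Šustr et al., 2019), and Zhang & Sandholm (2021) obtain high-probability certificates from a simulator. None of these results excludes an increase in exploitability.

Safe exploitation has been studied relative to the value of the game (McCracken & Bowling, 2004; Johanson et al., 2007; Ganzfried & Sandholm, 2015) and relative to an approximate equilibrium (Jeary & Turrini, 2023; Ge et al., 2024). More recently, Li & Huang (2026) certify each deployed strategy by an exact full-tree best response. We ask what is possible without such an exact evaluation.

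### 2.2. Exact Guarantees from Samples

The closest technical work is on Bernoulli factories, which turn samples into a coin of exactly prescribed bias (Keane & O'Brien, 1994). Dughmi et al. (2017) used them to obtain exact incentive compatibility. Nacu & Peres (2005) showed that exponential tails correspond to analytic functions, and Lehmann (1952) used analyticity to rule out certain unbiased tests. For Example 4.3 below with two columns, these ideas already give existence without a budget and impossibility under exponential tails. The new results are the exact threshold, its validity for all game trees, the matching margins, and the consequences for game solving.

Our lower bound is a quasi-analyticity argument in the tradition of Beurling (see Koosis, 1988). Our algorithm combines randomized telescoping (Rhee & Glynn, 2015) with the witness sampling of Karp & Luby (1983). Section 5 relates to search pathology (Nau, 1983) and to monotone learning. In classification, every learner can be made monotone in its sample size (Bousquet et al., 2022). We show that the analogue fails in games.

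## 3. Notations and Background

### 3.1. Extensive-form Games

We consider finite two-player zero-sum games with perfect recall, in which every decision has at least two actions. Player 2 searches and player 1 is the opponent. For a history $h$, let $s_i(h)$ be the sequence of player $i$'s infosets and actions leading to $h$.

A strategy of player 2 is a realization plan $x\in\mathcal X$, where $x(s)$ is the probability of playing all of the sequence $s$ (von Stengel, 1996). The set $\mathcal X$ is defined by linear equalities and nonnegativity, and a random plan is equivalent to its mean. The blueprint $\sigma\in\mathcal X$ has *full support*, meaning $\mu=\min_s\sigma(s)>0$. Let $\mathcal Y$ be the set of pure strategies of player 1. Let $K=|\mathcal Y|$, and let $M$ be the number of pure strategy profiles.

### 3.2. Samples and Counterfactual Values

A *sample* $\xi$ fixes the outcome of every chance move and a payoff in $[0,1]$ for player 1 at every leaf. It determines the payoff $\ell_\xi(x,y)$, which is affine in $x$. Samples are independent and have an unknown *law*. The true game is $\ell=\mathbb E\,\ell_\xi$, and
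$$\exp(x)=\max_y\ell(x,y)-\min_{x'}\max_y\ell(x',y).$$

The same notation covers a subgame with $k$ root infosets of player 1. There $\mathcal Y=\mathcal Y_1\sqcup\dots\sqcup\mathcal Y_k$, where $\mathcal Y_i$ holds the pure continuations from the $i$-th infoset. A sample also draws a history in each root infoset, in proportion to the reach of chance and the blueprint. Then $CBV_i(x)=\max_{y\in\mathcal Y_i}\ell(x,y)$, and the *margin* of $x$ is
$$\operatorname{mar}(x)=\min_i\,\big(CBV_i(\sigma)-CBV_i(x)\big).$$

The margin is concave and vanishes at $\sigma$. The whole game is the case $k=1$, where $\operatorname{mar}(x)=\exp(\sigma)-\exp(x)$. Replacing the blueprint in disjoint subgames by strategies of nonnegative margin does not increase exploitability (Ge et al., 2024, Theorem 4.3). Theorem 4.4 and Section 5 concern the whole game.

## 4. Exploitation with Sampled Values

### 4.1. Definition of Sampled Adaptation Safety

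A *method* knows the tree and the blueprint. It draws samples adaptively, stops almost surely after some number $N$ of them, and outputs a plan $X$. It is rerun with fresh private randomness in each hand, so the opponent faces the *played strategy* $\bar x=\mathbb EX$.

**Definition 4.1.** (Safety) A method is *safe* if $\operatorname{mar}(\bar x)\ge0$ under every law. It is *improving* if, in addition, $\exp(\bar x)<\exp(\sigma)$ under every law with $\exp(\sigma)>0$.

**Definition 4.2.** (Budget) Let $L_i=2^{i+3}$. A *budget* is a sequence of positive integers $n_0\le n_1\le\cdots$. A method *meets* it if $\Pr(N>n_i)\le e^{-L_i}$ for every $i$ and every law. Put
$$W=\sum_{i\ge0}\sqrt{L_i/n_i}.\tag{1}$$

A *deadline* is a constant budget, and it has $W=\infty$. The budget $n_i=\lceil n2^i(i+1)^a\rceil$ corresponds to a tail $e^{-\Theta(t/\log^at)}$, and it has $W<\infty$ exactly when $a>2$. The *standard budget* $n_i=n4^i$ has $W\le10/\sqrt n$ and implies $\mathbb EN\le2n$.

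**Example 4.3.** Player 2 has two rows, $E$ and $B$, and the blueprint plays $E$ with probability $\mu\le1/2$. Player 1 has columns $0,\dots,K-1$, with $K\ge2$. A sample consists of independent signs $Z_j$ with means $\theta_j$, where $\theta_0=1$. Column $j$ pays $\frac12-\frac{1-\mu}2Z_j$ against $E$ and $\frac12+\frac\mu2Z_j$ against $B$. Playing $E$ with probability $\mu+t$ therefore concedes $\frac12-\frac12\theta_jt$.

Suppose the model predicts column 0, so that the gain is $t/2$. If some $\theta_j$ is negative, only $t=0$ is safe. If $\theta_1=\dots=\theta_{K-1}=\theta>0$, then $E$ is the equilibrium strategy and has margin $\theta(1-\mu)/2\ge\theta/4$.

The example also shows why full support is needed. With $\mu=0$, a safe method cannot output $E$ when $\theta_1<0$. It then cannot do so for any $|\theta_1|<1$, because the same sample lists occur.

Call a tree *contested* if it has histories $h,h'$ with $s_2(h)=s_2(h')\neq\emptyset$ and $s_1(h)\ne s_1(h')$. Otherwise player 2 knows all of the opponent's moves before first acting, and faces a collection of one-player problems.

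**Theorem 4.4.** *Fix a game tree, a full-support blueprint and a budget.*

1. *If the tree is not contested, there is an improving method that uses one sample.*
2. *If the tree is contested, an improving method that meets the budget exists if and only if $W<\infty$.*

Any tree in which player 1 moves after player 2 is contested, including trees of perfect information. The theorem thus applies to every Monte Carlo tree search or regret minimization procedure that learns chance and payoffs only from samples. If such a procedure has a fixed number of iterations, it is sometimes unsafe or sometimes fails to improve.

### 4.2. Sampled OX-Search

We describe the opponent model by a nonempty compact set $\mathcal N$ of distributions on $\mathcal Y$, and minimize
$$O(x)=\max_{\nu\in\mathcal N}\mathbb E_{y\sim\nu}\,\ell(x,y).$$
Fixing only the probabilities $\hat p_i$ of the root infosets gives $\sum_i\hat p_i\,CBV_i(x)$, the objective of OX-Search. A singleton $\mathcal N$ is a model that also predicts all future actions.

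*Sampled OX-Search* has a parameter $\varepsilon$. It forms an empirical game from $\lfloor n_0/2\rfloor$ samples. There it minimizes $O$ subject to a margin of at least $3\varepsilon/2$, and takes $\sigma$ if this is infeasible. It then passes the resulting candidate through the gate of Section 4.3, with budget $\lceil n_i/2\rceil$.

**Theorem 4.5.** *Let $\sigma$ have full support, let $n_0\ge2$ and $0<\delta\le1/4$, and suppose that*
$$46\left(\sqrt{\frac{\log(3M^2/(\mu\delta))}{n_0}}+W\right)\le\varepsilon\le\frac12.$$
*Sampled OX-Search meets the budget and is safe. If $\eta=\max_x\operatorname{mar}(x)$ is at least $2\varepsilon$, then $\operatorname{mar}(\bar x)\ge\varepsilon/2$ and*
$$O(\bar x)\le\min_{\operatorname{mar}(x)\ge0}O(x)+\frac{3\varepsilon}\eta+2\delta.\tag{2}$$

In the whole game, $\eta$ is the exploitability of the blueprint, and (2) compares with the best of all adaptation safe strategies. The parameter $\delta$ affects only the profit. The standard budget needs $O(\varepsilon^{-2}\log(M/\mu\delta))$ samples on average. For the two objectives above, the computation consists of a sequence-form linear program and best responses in empirical games. Given the parameters, it is polynomial in $N$ and the size of the tree, with real arithmetic and coin flips at unit cost.

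Every term in the required margin is necessary.

**Theorem 4.6.** *In Example 4.3, let a safe method meet a budget, and let $\theta_1=\dots=\theta_{K-1}=\theta$ with*
$$0<\theta\le\frac1{300}\min\left\{1,\ \sqrt{\frac{\log(K/\mu)}{n_0}}+W\right\}.$$
*Then the method obtains at most half of the gain of row $E$, although $E$ has margin at least $\theta/4$.*

Conversely, Theorem 4.7 with candidate $E$ obtains three quarters of this gain once $\theta$ exceeds a universal constant times $\sqrt{\log(K/\mu)/n_0}+W$.

### 4.3. Counterweight Gate

The gate receives a candidate $x\in\mathcal X$, which may come from any algorithm, and tests a statistic. Let $g_{\alpha\beta}$ be $P$ functions of a sample, with values in $[-1,1]$. For a list $S$ of samples, put
$$m(S)=\min_\alpha\max_\beta\ \operatorname{avg}_{\xi\in S}\,g_{\alpha\beta}(\xi),$$
and define $m^*$ in the same way with expectations. To test safety, let $\alpha=y$ and $\beta=y'$ range over a common $\mathcal Y_i$, and take $g_{yy'}(\xi)=\ell_\xi(\sigma,y')-\ell_\xi(x,y)$. Then $m^*=\operatorname{mar}(x)$ and $P\le K^2$.

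Let $\Lambda=\log(3P/(\mu\delta))$, and let $b$ be the least index with $L_b\ge\Lambda$. Let $\nu_0$ be the largest power of two not exceeding $n_0$. For $j\ge1$, let $\nu_j$ be the largest power of two not exceeding $n_{b+j}$, and put
$$q_j=e^{-L_{b+j}},\qquad\gamma_j=\sqrt{32L_{b+j}/\nu_{j-1}}.$$
Let $q_0=1-\sum_{j\ge1}q_j$ and $r_j=\sum_{l>j}\gamma_l$.

A list $S_j$ of length $\nu_j$ *passes* if $m(S_j)\ge r_j$. To *thin* $S_j$, cut it into $\nu_{j-1}$ equal consecutive blocks and keep one uniformly random sample from each. The *witness* of $(S_j,S_{j-1})$ is the pair $(\alpha,\beta)$ in which $\alpha$ attains the minimum in $m(S_j)$ and $\beta$ maximizes the average of $g_{\alpha\beta}$ on $S_{j-1}$. Ties are broken by a fixed rule.

The gate proceeds in four steps.

1. Choose $j\ge0$ with probability $q_j$, and draw a list $S_j$ of $\nu_j$ samples.
2. If $j=0$, output $x$ when $S_0$ passes and $\sigma$ otherwise, and stop.
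3. Choose one of the $P$ pairs $(\alpha,\beta)$ uniformly. Let $d(\xi)$ be $g_{\alpha\beta}(\xi)$ minus its average over the block of $\xi$. Form $S_{j-1}$ by a *biased* thinning, which keeps $\xi$ with probability proportional to $1+\gamma_jd(\xi)/8$. Obtain $S_{j-2},\dots,S_0$ by ordinary thinning.
4. If $S_0,\dots,S_{j-1}$ pass, $S_j$ fails and $(\alpha,\beta)$ is the witness, set
$$w=P\prod_{\xi\in S_{j-1}}\big(1+\gamma_jd(\xi)/8\big)^{-1}.$$
Otherwise set $w=0$. Output $\sigma-(q_0w/q_j)(x-\sigma)$.

Step 3 deliberately produces misleading data. Step 4 moves away from the candidate by exactly the amount needed to cancel such data in step 2.

**Theorem 4.7.** *Let $\sigma$ have full support, let $0<\delta\le1/4$, and suppose that $\varepsilon_g=32(\sqrt{\Lambda/n_0}+W)\le1$. The gate always outputs a valid strategy, meets the budget, and plays $\sigma+\varphi(x-\sigma)$ for some $\varphi\in[0,1]$. If $m^*<0$, then $\varphi=0$. If $m^*\ge\varepsilon_g$, then $\varphi\ge1-\delta$.*

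Using step 2 alone gives an ordinary test with a deadline. The proof shows that it accepts an unsafe candidate with probability at most $\delta/3$. The violation that a deadline forces can thus be exponentially small. Our results concern when it can be zero, and we do not claim a faster solver.

## 5. Consequences for Game Solving

### 5.1. Safety under a Deadline

Under a deadline, the obstruction goes beyond comparisons with a fixed blueprint.

**Theorem 5.1.** *Consider matrix games with $R\ge2$ rows for player 2 and $K$ columns.*

1. *Let $R\le K$, and let two methods with deadlines play $\bar x$ and $\bar x'$. If $\exp(\bar x')\le\exp(\bar x)$ under every law with independent $\{0,1\}$ entries, then $\bar x'=\bar x$ under all these laws.*
2. *Let $R>K$. For every full-support blueprint, there is a safe method using $2K-1$ samples that strictly reduces exploitability for almost every mean payoff matrix.*

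When $R\le K$, additional samples therefore either change nothing or hurt in some game, however the solver uses them. Inspecting chance outcomes directly does not avoid the problem.

**Proposition 5.2.** *In Example 4.3 with $K=2$, let $\theta_1$ be the average of a list of $H$ signs that the method may inspect adaptively. If the method is safe for every list and always inspects fewer than $H/2$ signs, it plays the blueprint for every list.*

### 5.2. Monotone Solving

**Theorem 5.3.** *For every game tree and full-support blueprint, there are methods $A_1,A_2,\dots$ such that $A_j$ uses $O(4^j(j+\log(M/\mu)))$ samples on average and, under every law,*
$$\exp(\sigma)\ge\exp(\bar x_1)\ge\exp(\bar x_2)\ge\cdots,\qquad\exp(\bar x_j)\le2^{1-j}.$$

This is the usual Monte Carlo rate up to a logarithm. The theorem bounds samples only, and we make no claim about computation time.

### 5.3. Rate of Improvement

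**Theorem 5.4.** *Write $\eta=\exp(\sigma)$, and let $T>0$.*

1. *For every game tree and full-support blueprint, there is an improving method with $\mathbb EN\le T$ that reduces exploitability by at least*
$$\frac{c\,\eta}{\log^2(4/\eta)}\min\left\{1,\frac{T\eta^2}{\log(M/\mu)}\right\}$$
*whenever $\eta>0$, where $c>0$ is universal.*
2. *In Example 4.3 with $K=2$ and $\mu=1/2$, a safe method with $\mathbb EN\le T$ under every law reduces exploitability by at most $128T\eta^3$. Moreover, for any $\rho<1$, no method at all guarantees $\exp(\bar x)\le\rho\exp(\sigma)$.*

The case $\rho=0$ is Nash safety. Among guarantees of this form, adaptation safety is therefore the strongest that sampling can deliver.

## 6. Conclusion

We have determined when adaptation safety can be kept with sampled values and a full-support blueprint. In a contested tree, safe improvement is possible exactly when the series (1) converges. That series also governs the worst-case margin needed for exploitation. The results are theoretical, and the lower bounds do not apply to a method that knows the payoffs and chance probabilities.

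Two questions remain. (I) Our guarantees compose over disjoint subgames. We do not prove that they compose under nested search, where the next blueprint is itself a random output. (II) Theorem 5.1 shows that some nontrivial safe moves are possible under a deadline. It would be useful to characterize them in general trees.

## A. Proofs

Section A.4 is self-contained. Section A.2 uses it, and Section A.1 uses A.2. We repeatedly use
$$\sum_{l>i}e^{-L_l}\le2e^{-2L_i}\le\tfrac12e^{-L_i}.\tag{3}$$

### A.1. Proof of Theorem 4.4

**Lemma A.1.** *Let each sample be built from a sign of mean $\theta\in[-1,1]$ and independent randomness with a fixed law. Let a method meet a budget and produce a number $U\in[-1,1]$. Suppose $f(\theta)=\mathbb E_\theta U$ vanishes on $[-1,0)$. Then $|f(\theta)|\le e^{-4}$ for $0\le\theta\le\min\{1,W\}/100$. If $W=\infty$, then $f\equiv0$.*

*Proof.* Let $F(z)=f(\sin z)$, and let $F_j(z)=\mathbb E_{\sin z}[U\mathbf 1\{N\le n_j\}]$. On the real line, $|F-F_j|\le e^{-L_j}$. Conditioning on the first $n_j$ signs gives
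$$F_j(z)=\sum_{v\in\{\pm1\}^{n_j}}c_v\prod_{t=1}^{n_j}\frac{1+v_t\sin z}2,\qquad|c_v|\le1.$$
So $F_j$ is entire, and $F$ is continuous and vanishes on $[-1,0]$. Since $|1+\sin z|+|1-\sin z|=2\cosh(\operatorname{Im}z)$, we have
$$|F_j(z)|\le e^{n_j(\operatorname{Im}z)^2/2}.\tag{4}$$

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Suppose an entire function is bounded by $B$ on the disk $|z-a|\le\varrho$ and by $B'\le B$ on the segment $[a-\varrho,a]$. Then at $a+r$, for $0<r<\varrho$, it is bounded by $B^\omega B'^{\,1-\omega}$, where $\omega=\frac4\pi\arctan\sqrt{r/\varrho}$. This $\omega$ is the harmonic measure of the circle in the slit disk, computed by mapping to a half-disk with a square root.

Let $\varrho_j=\min\{1,\sqrt{2L_j/n_j}\}$. Suppose $|F|\le e^{-L_j}$ on $[-1,a]$, with $a\ge0$. Then $|F_j|\le2e^{-L_j}$ on $[a-\varrho_j,a]$, and (4) gives $|F_j|\le e^{L_j}$ on the disk of radius $\varrho_j$. For $r\le\varrho_j/64$ we have $\omega\le0.16$. Since $L_j\ge8$,
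$$|F(a+r)|\le2e^{-0.68L_j}+e^{-L_j}\le e^{-L_j/2}.$$

Start with $a=0$ and apply this step for $j=J,J-1,\dots,i$, using $L_j/2=L_{j-1}$. It follows that
$$|F|\le e^{-L_i/2}\quad\text{on}\quad\Big[0,\ \tfrac1{64}\textstyle\sum_{j=i}^J\varrho_j\Big].$$
The first claim follows with $i=0$ and $J$ large, because $\sum_j\varrho_j\ge\min\{1,W\}$ and $\arcsin\theta\le1.01\,\theta$ in the stated range. If $W=\infty$, then $\sum_j\varrho_j=\infty$. Letting $J\to\infty$ and then $i\to\infty$ gives $F=0$ on $[0,\infty)$, so $f\equiv0$. □

*Uncontested trees.* Let $I$ range over the infosets at which player 2 acts for the first time. Then $\mathcal X$ is a product of the sets $\mathcal X_I$ of plans from $I$ onward.

All histories with the same nonempty sequence of player 2 have the same sequence of player 1. This sequence is unchanged by an action of player 2. By induction, all leaves below $I$ share one sequence $\tau_I$ of player 1. Hence
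$$\ell(x,y)=\ell_0(y)+\sum_Iy(\tau_I)\langle c_I,x_I\rangle,$$
where $y(\tau)\in\{0,1\}$ indicates whether $y$ plays $\tau$.

One sample gives bounded unbiased estimates $\hat c_I$. Let $\Pi_I$ be the orthogonal projection onto the directions of $\mathcal X_I$. Output $\sigma_I-\kappa\Pi_I\hat c_I$ for each $I$. By full support, this is valid for a small fixed $\kappa>0$. Each $\ell(\cdot,y)$ decreases in expectation by $\kappa\sum_Iy(\tau_I)\|\Pi_Ic_I\|^2$.

If this quantity is zero for some best response $y$ to $\sigma$, then $\ell(\cdot,y)$ is constant and $\exp(\sigma)=0$. Otherwise every best response loses strictly and no other reply gains. So the method is improving.

*Contested trees, necessity.* Let $s=s_2(h)=s_2(h')$, $\tau=s_1(h)$ and $\tau'=s_1(h')$. We first find pure strategies $y_1,y_2$ that differ at exactly one infoset and for which the vectors $(y_a(\tau),y_a(\tau'))$, $a=1,2$, are linearly independent.

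**Case 1.** The sequences take different actions at a common infoset. By perfect recall they agree before it and use disjoint infosets after it. Let $y_1$ and $y_2$ follow both sequences elsewhere, and follow $\tau$ and $\tau'$ respectively at this infoset. The vectors are $(1,0)$ and $(0,1)$.

**Case 2.** Otherwise some $y_1$ plays both sequences. One of them, say $\tau$, contains an infoset that the other does not. Let $y_2$ differ from $y_1$ there. The vectors are $(1,1)$ and $(0,1)$.

Let chance be uniform, with reach probabilities $\pi_c$. Let $Z_1,Z_2$ be independent signs with means $\theta_1,\theta_2$. Define $A,A'$ by
$$\pi_c(h)\,y_a(\tau)\,A+\pi_c(h')\,y_a(\tau')\,A'=Z_a,\qquad a=1,2.$$
Give each leaf the payoff $1/2$. Subtract $1/4$ if its path contains an action of player 1 used by neither $y_1$ nor $y_2$. Add $\kappa A$ if it lies below $h$, and add $\kappa A'$ if it lies below $h'$. Then
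$$\ell(x,y_a)=\tfrac12+\kappa\,\theta_a\,x(s).$$

Every pure strategy that is not equivalent to $y_1$ or $y_2$ pays the penalty with positive probability against $\sigma$. So for small $\kappa>0$, all payoffs lie in $[0,1]$, and $y_1$ or $y_2$ is a best response to every strategy near $\sigma$.

Consider a safe method that meets a budget with $W=\infty$, and let $f(\theta_1,\theta_2)=\bar x(s)-\sigma(s)$. Safety implies $\max\{\theta_1,\theta_2\}\,f\le0$. The function $f$ is continuous, being a uniform limit of polynomials. For $\theta_1<0$, letting $\theta_2\to0$ from both sides gives $f(\theta_1,0)=0$. Lemma A.1 then gives $f(1,0)=0$.

Under this last law, the best response $y_1$ earns as much against $\bar x$ as against $\sigma$. However, $\exp(\sigma)>0$, since slightly lowering $x(s)$ reduces exploitability. So the method is not improving.

*Sufficiency.* Let $W<\infty$. The budget $(n_{\max\{i,j\}})_{i\ge0}$ has first term $n_j\to\infty$, and its series (1) is at most $4\sum_{i\ge j}\sqrt{L_i/n_i}\to0$. For all large $j$, Theorem 4.5 gives a safe method that meets this budget, with parameter $\varepsilon_j\to0$.

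Run method $j$ with probability $e^{-L_j}$, and output $\sigma$ with the remaining probability. By (3),
$$\Pr(N>n_i)\le e^{-L_i}\sum_{j\le i}e^{-L_j}+\sum_{j>i}e^{-L_j}\le e^{-L_i}.$$
Every component has nonnegative margin. If $\exp(\sigma)>0$, those with $2\varepsilon_j\le\exp(\sigma)$ have positive margin. Concavity of the margin completes the proof. □

### A.2. Proof of Theorem 4.5

*Proof.* The budget is met because $\lfloor n_0/2\rfloor+\lceil n_i/2\rceil\le n_i$. Halving the budget costs a factor of at most $\sqrt2$, and $32\sqrt2<46$, so $\varepsilon_g\le\varepsilon$.

Condition on the candidate $x$. Theorem 4.7 gives $\varphi\operatorname{mar}(x)\ge0$. By concavity, $\operatorname{mar}(\bar x)\ge\mathbb E[\varphi\operatorname{mar}(x)]\ge0$, which proves safety.

Apply Hoeffding's inequality to the $M$ pure profiles. With probability at least $1-\delta$, the empirical game is within $\varepsilon/4$ of $\ell$ on all of them, and hence on all mixed profiles. On this event, margins are estimated within $\varepsilon/2$.

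Let $\eta\ge2\varepsilon$. On the same event, every strategy with true margin at least $2\varepsilon$ is feasible. The candidate therefore satisfies
$$\operatorname{mar}(x)\ge\varepsilon,\qquad O(x)\le\min_{\operatorname{mar}(x')\ge2\varepsilon}O(x')+\varepsilon/2,$$
and $\varphi\ge1-\delta$. Thus $\operatorname{mar}(\bar x)\ge(1-\delta)^2\varepsilon\ge\varepsilon/2$. Since $O$ is convex with values in $[0,1]$,
$$O(\bar x)\le\min_{\operatorname{mar}(x')\ge2\varepsilon}O(x')+\varepsilon/2+2\delta.$$

Finally, mix the best safe strategy with a strategy of margin $\eta$, giving the latter weight $2\varepsilon/\eta$. The mixture has margin at least $2\varepsilon$, and its objective is larger by at most $2\varepsilon/\eta$. As $\eta\le1$, (2) follows. □

### A.3. Proof of Theorem 4.6

*Proof.* Let the method play $E$ with probability $\mu+t$. Row $E$ has $t\ge1/2$, so it suffices to show $t\le1/4$. Put $V=\sqrt{\log(K/\mu)/n_0}$.

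**Case 1.** $V\le2W$. Then $\theta\le\min\{1,W\}/100$. Vary $\theta_1$ and hold the other means at $\theta$. Safety forces $t=0$ for $\theta_1<0$, so Lemma A.1 gives $t\le e^{-4}$.

**Case 2.** $V>2W$. Since $W\ge\sqrt{8/n_0}$, the number $G=\sqrt{K/\mu}$ exceeds $e^{16}$. Also $\theta\le V/200$ and $\theta\le1/300$.

Let $Q$ be the law of the first $n_0$ samples, and let $Q_j$ be that law with $\theta_j$ replaced by $-\theta$. Under $Q$, the likelihood ratios $dQ_j/dQ$ are independent. They, and the ratio $dQ/dQ_1$ under $Q_1$, have second moment
$$D=\Big(1+\frac{4\theta^2}{1-\theta^2}\Big)^{n_0}\le e^{6n_0\theta^2}\le\sqrt G.$$

Let $\psi\in[0,1]$ be the conditional probability, given these samples, that the method stops by time $n_0$ and plays $E$. Then $\mu+t\le\mathbb E_Q\psi+e^{-8}$, and safety gives $\mathbb E_{Q_j}\psi\le\mu$.

If $1/\mu\ge G$, Cauchy–Schwarz gives $\mathbb E_Q\psi\le\sqrt{\mu D}\le e^{-4}$. Otherwise $K\ge G$. The average of the $K-1$ likelihood ratios has variance $(D-1)/(K-1)$, so
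$$\mathbb E_Q\psi\le\mu+\sqrt{D/(K-1)}\le\mu+\sqrt2\,e^{-4}.$$
In both cases $t\le1/4$. □

### A.4. Proof of Theorem 4.7

*Proof.* **Parameters.** We have $\gamma_1\le\sqrt{128L_b/n_0}$, and $\gamma_j\le\sqrt{128L_{b+j-1}/n_{b+j-1}}$ for $j\ge2$. Either $b=0$ or $L_b<2\Lambda$. Hence
$$r_0\le16\big(\sqrt{\Lambda/n_0}+W\big)=\varepsilon_g/2.$$
In particular $\gamma_j\le1/2$, so the biased probabilities in step 3 are positive.

The event $N>n_i$ requires $j\ge1$ and $b+j>i$, so (3) shows that the budget is met. It also gives $\sum_{j\ge1}q_j\le e^{-\Lambda}\le\delta/3$.

**Validity.** Suppose $w\ne0$, and write $g=g_{\alpha\beta}$. By the definition of the witness,
$$\operatorname{avg}_{S_{j-1}}g\ge m(S_{j-1})\ge r_{j-1},\qquad\operatorname{avg}_{S_j}g\le m(S_j)<r_j.$$
The blocks have equal size, so $\sum_{\xi\in S_{j-1}}d(\xi)\ge\nu_{j-1}\gamma_j$. Using $|d|\le2$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
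$$\sum_{\xi\in S_{j-1}}\log\big(1+\gamma_jd(\xi)/8\big)\ge\nu_{j-1}\gamma_j^2\Big(\frac18-\frac1{16}\Big)=2L_{b+j}.$$
Therefore
$$w\le Pe^{-2L_{b+j}}\le\mu q_j.\tag{5}$$

The output is $(1+c)\sigma-cx$ with $0\le c\le\mu$. It is nonnegative because $\sigma\ge\mu\ge cx$ in every coordinate. It satisfies the equalities defining $\mathcal X$ because it is an affine combination of two plans.

**The played strategy.** Draw $S_j$ and thin it in the ordinary way down to $S_0$. Let $a_j$ be the probability that all these lists pass. Thinning an independent list gives an independent list with the same sample law. So the probability that $S_0,\dots,S_{j-1}$ pass and $S_j$ fails is $a_{j-1}-a_j$.

In step 4, the product is the likelihood ratio of ordinary to biased thinning. The factor $P$ cancels the uniform choice of the pair, and exactly one pair is the witness. Hence $\mathbb E[w\mid j]=a_{j-1}-a_j$. The coefficient of $x-\sigma$ in the played strategy is thus
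$$\varphi=q_0a_0-\sum_{j\ge1}q_j\cdot\frac{q_0}{q_j}(a_{j-1}-a_j)=q_0\lim_{j\to\infty}a_j\in[0,1].$$
By (5), $a_0-\lim_ja_j\le\sum_{j\ge1}q_j\le\delta/3$.

**Rejection.** Since $W<\infty$, we have $\nu_j\to\infty$, and $m(S_j)\to m^*$ in probability. If $m^*<0$, then $a_j\le\Pr(m(S_j)\ge0)\to0$. So $\varphi=0$, and also $a_0\le\delta/3$.

**Acceptance.** Let $m^*\ge\varepsilon_g\ge r_0+\gamma_1$. For each $\alpha$, fix a $\beta$ with $\mathbb Eg_{\alpha\beta}\ge m^*$. Hoeffding's inequality gives
$$1-a_0\le Pe^{-\nu_0\gamma_1^2/2}=Pe^{-16L_{b+1}}\le\delta/3.$$
Thus $\varphi\ge(1-\delta/3)(1-2\delta/3)\ge1-\delta$. □

### A.5. Proof of Theorem 5.1

*Proof.* Write the mean of column $j$ as $(w_j+g_{1j},\dots,w_j+g_{R-1,j},\,w_j)$, and let $g_j=(g_{1j},\dots,g_{R-1,j})$.

**Part 1.** Let $d$ consist of the first $R-1$ coordinates of $\bar x-\bar x'$. Because both methods have deadlines, $d$ is a polynomial in $(w,g)$.

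Suppose that $w\in(0.1,0.9)^K$, that $w_j$ exceeds every other $w_l$ by more than $0.2$, and that all entries of $g$ lie in $(-0.1,0.1)$. Then column $j$ is the best response to every strategy. On this open set, the hypothesis gives $\Delta_j:=\langle g_j,d\rangle\ge0$.

Regard polynomials as polynomials in $g$ with coefficients in $\mathbb R[w]$. For $\Delta\ne0$, let $\operatorname{low}(\Delta)$ be its lexicographically smallest exponent vector. This is additive under products.

If $\Delta_j\neq0$, then all entries of $\operatorname{low}(\Delta_j)$ are even. To see this, fix $w$ in the open set above so that the corresponding coefficient is nonzero. Replace the successive variables of $g$ by $\pm t^{C^p},\dots,\pm t^C$, where $p$ is their number and $C>\deg\Delta_j$. The lowest monomial dominates as $t\downarrow0$. An odd exponent would let us make it negative by a choice of signs.

Since $R\le K$, we may consider the $R$ vectors $g_1,\dots,g_R\in\mathbb R^{R-1}$. Let $\lambda_j$ be $(-1)^j$ times the determinant obtained by omitting $g_j$. Then $\sum_{j\le R}\lambda_jg_j=0$, and so
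$$\sum_{j\le R}\lambda_j\Delta_j=0.$$

Each monomial of $\lambda_j$ contains one variable from each of these columns except column $j$. The nonzero terms of the sum therefore have lowest exponent vectors that differ modulo 2. The smallest of them cannot cancel, so $\Delta_j=0$ for all $j\le R$. The vectors $g_1,\dots,g_{R-1}$ are generically independent, and hence $d=0$.

**Part 2.** Let $G$ be the $(R-1)\times K$ matrix with columns $g_j$, and put $d=G\operatorname{adj}(G^\top G)\mathbf 1$. Then $G^\top d=\det(G^\top G)\mathbf 1$.

The coordinates of $d$ are homogeneous polynomials of degree $2K-1$. Evaluating the successive factors of each monomial on successive samples gives a bounded unbiased estimate $\hat d$. Output $\sigma-\kappa(\hat d,-\mathbf 1^\top\hat d)$, which is valid for a small fixed $\kappa>0$. The expected payoff of every column falls by $\kappa\det(G^\top G)\ge0$. This is positive for almost every $G$, since $K\le R-1$. □

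### A.6. Proof of Proposition 5.2

*Proof.* The expected shift $t$ is a polynomial of degree less than $H/2$ in the signs. Average it over all lists with a given number of positive signs. The result is a polynomial of degree less than $H/2$ in that number (Minsky & Papert, 1969). Safety makes it vanish at the $\lceil H/2\rceil$ values with $\theta_1<0$, so it vanishes identically. Column 0 forces $t\ge0$ for every list, and hence $t=0$ for every list. □

### A.7. Proof of Theorem 5.3

*Proof.* Fix $j$, and let $\lambda=2^{-j}$, $\kappa=\delta=\lambda/5$ and $\eta=\exp(\sigma)$. Let $\|\cdot\|$ denote the maximum over pure profiles. Draw enough samples that the empirical game $\hat\ell$ satisfies $\|\hat\ell-\ell\|\le\kappa/4$ with probability at least $1-\delta$. Write $\widehat{\exp}$ for exploitability in this game.

If $\widehat{\exp}(\sigma)\le\lambda+2\kappa$, the candidate is $\sigma$. Otherwise it is the point of $\{x:\widehat{\exp}(x)\le\lambda\}$ closest to $\sigma$ in Euclidean distance.

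Apply the gate with a standard budget, with $\varepsilon_g\le\kappa/8$, and with the $2M$ functions
$$\kappa/4\pm\big(\ell_\xi(x',y)-\hat\ell(x',y)\big)/2,$$
one for each sign and pure profile. All of them are indexed by $\alpha$, so $m^*=\kappa/4-\|\hat\ell-\ell\|/2$. The expected number of samples is as claimed, and $\mathbb E[1-\varphi]\le2\delta$.

Call a candidate *accepted* if $\varphi>0$. In that case $\|\hat\ell-\ell\|\le\kappa/2$, so $|\widehat{\exp}-\exp|\le\kappa$ everywhere. The played strategy $\bar x_j$ is an average of $\sigma$ and accepted candidates.

*Upper bound.* An accepted candidate $x\ne\sigma$ satisfies $\exp(x)\le\lambda+\kappa<\eta$. By convexity, $\exp(\bar x_j)\le\eta$. If $\eta>\lambda+3\kappa$, every accepted candidate differs from $\sigma$, and $\exp(\bar x_j)\le\lambda+\kappa+2\delta$. In all cases, $\exp(\bar x_j)\le\min\{\eta,\lambda+3\kappa\}$.

*Lower bound.* If $\eta\le\lambda+\kappa$, then $\bar x_j=\sigma$. Otherwise, let $D>0$ be the distance from $\sigma$ to the set $\{\exp\le\lambda-\kappa\}$. For an accepted candidate, this set lies inside $\{\widehat{\exp}\le\lambda\}$. So every accepted candidate is within distance $D$ of $\sigma$, and so is $\bar x_j$. If $\exp(\bar x_j)<\lambda-\kappa$, moving slightly towards $\sigma$ would give a point of the set at distance less than $D$, a contradiction.

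We conclude that
$$\min\{\eta,\tfrac45\,2^{-j}\}\le\exp(\bar x_j)\le\min\{\eta,\tfrac85\,2^{-j}\}.$$
The upper bound for $j+1$ equals the lower bound for $j$, which proves the theorem. □

### A.8. Proof of Theorem 5.4

*Proof.* **Part 1.** For $j\ge1$, apply Theorem 4.5 with $\varepsilon=2^{-j}$, $\delta=1/4$ and a standard budget. The expected number of samples is at most some $T_j=O(4^j\log(M/\mu))$.

Run this method with probability $\pi_j=\min\{1,T/T_j\}/(2j^2)$, and output $\sigma$ with the remaining probability. The mixture is safe and has $\mathbb EN\le T$. If $\eta>0$, choose $j$ with $2^{1-j}\le\eta<2^{2-j}$. By concavity the margin is at least $\pi_j2^{-j-1}$, which gives the bound.

**Part 2.** Let $f(\theta)=\mathbb E_\theta U$, where $U$ is the output's probability of $E$ minus $1/2$. Safety gives $f=0$ on $[-1,0)$.

For $0<\theta<1$, let $D_\pm=\prod_{t\le N}(1\pm\theta Z^{(t)})$, where $Z^{(t)}$ is the sign $Z_1$ in the $t$-th sample. Then $f(\pm\theta)=\mathbb E_0[UD_\pm]$ and $\mathbb E_0D_\pm=1$. As $\theta\to0$, we have $D_\pm\to1$ almost surely, and hence in $L^1$ by Scheffé's lemma. So $f$ is continuous at 0, and $f(0)=0$.

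For $\theta>0$ we have $\eta=\theta/4$, and the improvement is $\theta f(\theta)/2$. A method guaranteeing $\exp(\bar x)\le\rho\exp(\sigma)$ with $\rho<1$ would be safe and would have $f(\theta)\ge(1-\rho)/2$ for all $\theta>0$. This contradicts continuity.

Finally, let $Y=D_++D_--2$. It has mean zero. By the inequality of arithmetic and geometric means, $Y\ge2(1-\theta^2)^{N/2}-2\ge-2N\theta^2$. Therefore
$$f(\theta)=\mathbb E_0[UY]\le\mathbb E_0|Y|=2\,\mathbb E_0\max\{-Y,0\}\le4\theta^2T.$$
At $\theta=1$ this bound also holds, since $f(1)\le\Pr(N\ge1)\le T$. Here we use that stopping at $N=0$ has a probability and output independent of $\theta$, and that $f(0)=0$, so that $f(1)=f(1)-f(0)$. The improvement is thus at most $2T\theta^3=128T\eta^3$ for $\theta>0$. For $\theta\le0$, the blueprint is an equilibrium and there is no improvement. □
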